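\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\scrS}{\mathscr{S}}
\newcommand{\scrG}{\mathscr{G}}
\newcommand{\conf}{\operatorname{conf}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Coverage of highest-posterior credible sets under the uniform prior
in a sparse block model with two communities of unknown sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Kleijn and van Waaij convert credible sets into confidence sets in the
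stochastic block model with two communities of unknown sizes, and ask
whether their conditions are necessary. We find the sharp asymptotic
conditions for highest-posterior credible sets (ties included) under their
uniform prior. We assume that the edge probabilities $p_n>q_n$ are known,
that $p_n/q_n$ has a limit in $(1,\infty)$, and that expected degrees
diverge at most logarithmically. If $p_n=a_n\log(n)/n$ and
$q_n=b_n\log(n)/n$, where $a_n,b_n$ have positive limits, then sets of a
fixed credible level are asymptotic confidence sets of that level if and
only if
\[
  \bigl((\sqrt{a_n}-\sqrt{b_n})^2-2\bigr)\log n+3\log\log n\to\infty .
\]
This is strictly weaker than the condition for exact recovery. Below the
threshold, coverage oscillates between zero and one as a function of the
community sizes. There we determine, with exact leading constants, the
credible levels and Hamming enlargement radii that restore coverage.
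Failure is not confined to special sizes: if $p_n/q_n\to9$ and degrees are
sub-logarithmic, coverage at any fixed credible level tends to zero
whenever the smallest community holds a limiting fraction of at most
$49.9\%$ of the vertices.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Credible sets for communities in sparse graphs}
\label{sec:intro}

In the stochastic block model \citep{Holland83} with two communities, two
vertices are joined with probability $p_n$ if they share a community and
with probability $q_n$ otherwise. In a sparse graph any estimator
mis-assigns some vertices, so one would like to report a set of community
assignments that contains the true one with a prescribed probability. An
obvious candidate is the \emph{highest-posterior set}, which collects
assignments in order of decreasing posterior mass until a credible level
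$1-\gamma$ is reached.

This paper determines when that set is a confidence set if the community
sizes are unknown and the prior is uniform, and by how much it must be
modified when it is not. Subsection~\ref{sub:earlier} reviews earlier work
and subsection~\ref{sub:results} lists the results.

\subsection{Confidence sets from posterior concentration}
\label{sub:earlier}

Let $\rho=\sqrt{p_nq_n}+\sqrt{(1-p_n)(1-q_n)}$. Consider $n$ vertices in
two equal communities, with $p_n=a_n\log(n)/n$, $q_n=b_n\log(n)/n$ and
$a_n,b_n$ bounded away from zero and infinity (the Chernoff-Hellinger
phase). Exact recovery is then possible if and only if
\begin{equation}\label{eq:mns}
  \bigl((\sqrt{a_n}-\sqrt{b_n})^2-2\bigr)\log n+\log\log n\to\infty
\end{equation}
\citep{Mossel16}. See also \citet{Abbe16}, and \citet{Abbe15} for general
proportions. Below this threshold the minimax number of mis-assigned
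vertices is $n\rho^{(1+o(1))n}$, provided $\rho^n\to0$ \citep{Zhang16}.

Confidence sets for assignments were constructed for equal communities by
\citet{KvW23}, using the enlargement method of \citet{Kleijn21}, and for
unequal communities by \citet{Waaij21}. The work closest to ours is
\citet{KvW25}, which treats unknown sizes with the uniform prior. Its
proposition~5.4 shows that every credible set of fixed level has coverage
tending to one if $n\rho^{n/2}\to0$. In the Chernoff-Hellinger phase this
means
\begin{equation}\label{eq:kvw}
  \bigl((\sqrt{a_n}-\sqrt{b_n})^2-4\bigr)\log n\to\infty.
\end{equation}
For sparser graphs, its proposition~5.7 bounds the coverage of credible
sets that are enlarged by a Hamming radius greater than $en\rho^{n/2}$. In
their discussion, the authors ask whether such conditions are necessary,
since otherwise their credible levels and radii are larger than they need
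to be.

These results rest on posterior concentration: a credible set must meet a
ball around the truth that carries nearly all posterior mass. That argument
gives no necessary conditions, and says nothing about radii at which the
ball carries little mass. To study those, we compare the posterior and
sampling distributions of a single statistic, as \citet{Cox93} and
\citet{Freedman99} did to exhibit under-coverage in Gaussian nonparametric
models. Our statistic is the log-likelihood.

\subsection{Necessary and sufficient credible levels and radii}
\label{sub:results}

We use the uniform prior, and assume throughout that $p_n,q_n$ are known
and satisfy
\begin{equation}\label{eq:assumption}
  \frac{p_n}{q_n}\to e^\lambda\in(1,\infty),\qquad
  d:=n\sqrt{p_nq_n}\to\infty,\qquad d=O(\log n).
\end{equation}
The degree $d$ may diverge arbitrarily slowly. The confidence level of a
set is its smallest coverage over all assignments. Put
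\[
  R=n\rho^n,\qquad \Gamma=R\,d^{-3/2},
\]
and let $\Phi$ be the standard normal distribution function. With a
constant $K>0$ and a function $\Psi$ that depend only on $\lambda$ and are
given in~\eqref{eq:constants}, we prove the following for highest-posterior
sets with ties included.
\begin{itemize}
\item[(i.)] At a fixed credible level $1-\gamma$, they are asymptotic
confidence sets of level $1-\gamma$ if and only if $\Gamma\to0$. If
$\Gamma\to\Gamma_\infty\in(0,\infty)$, the confidence level tends to
$\Phi(\Phi^{-1}(1-\gamma)-K\sqrt{\Gamma_\infty})$ (see
theorem~\ref{thm:threshold}). In the Chernoff-Hellinger phase,
$\Gamma\to0$ is condition~\eqref{eq:mns} with $3\log\log n$ in place of
$\log\log n$.
\item[(ii.)] If $\Gamma\to\infty$, coverage at a fixed credible level
oscillates between zero and one as a function of the size of the smallest
community (see example~\ref{ex:oscillation}).
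\item[(iii.)] If $\Gamma\to\infty$, the limiting confidence level jumps
from zero to one at
\[
  k=\Psi(0)\frac{n\rho^n}{d\log d},\qquad\text{and at}\qquad
  \log\frac1\gamma=\frac{K^2}{2}\,\frac{n\rho^n}{d^{3/2}}.
\]
The first is the critical radius at a fixed credible level. The second
gives the critical credible level without enlargement (see
corollary~\ref{cor:critical}). The function $\Psi$ describes the trade-off
between the two (see theorem~\ref{thm:tradeoff}).
\item[(iv.)] For communities in fixed unequal proportions that satisfy an
explicit inequality, coverage at a fixed credible level tends to zero
whenever the number of ambiguous vertices diverges (see
theorem~\ref{thm:unequal} and example~\ref{ex:nine}).
\end{itemize}
The lower bounds limit every possible improvement of the two propositions
of \citet{KvW25}, because those apply to highest-posterior sets in
particular. The upper bounds show that highest-posterior sets attain these
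limits.

The exponent $3/2$ has a short explanation. About $N$ vertices are
ambiguous, and $N$ is of order $R/\sqrt d$ as long as the relative
imbalance $\delta$ of the communities is $O(d^{-1/2})$. The uniform prior
ignores the imbalance. This shifts the log-likelihood of a posterior draw,
relative to that of the truth, by an amount of order $\delta N$, against
fluctuations of order $\sqrt N$. At $\delta=d^{-1/2}$ the squared ratio of
the two is of order $\Gamma$. The coefficient of the shift is the sum of an
odd function over a translated lattice, so it is non-zero only because edge
counts are integers. Lattice oscillations of coverage are familiar from
binomial intervals \citep{Brown01}, where they fade in the limit. Here they
grow to full amplitude.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The model and its highest-posterior sets}
\label{sec:model}

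We usually suppress the index $n$; further conventions are in
appendix~\ref{app:notation}. The parameter space $\Theta_n$ is $\{0,1\}^n$
with $\theta$ and $1-\theta$ identified. Under $P_\theta$ the edges
$X_{ij}=X_{ji}$, $i<j$, are independent Bernoulli variables, with mean $p$
if $\theta_i=\theta_j$ and $q$ otherwise. The distance $k(\theta,\eta)$ is
the smallest Hamming distance between representatives. The prior is
uniform, so the posterior $\Pi=\Pi(\,\cdot\,|X^n)$ is proportional to the
likelihood.

\begin{definition}\label{def:hpd}
For $0<\gamma<1$, the highest-posterior set $D_\gamma$ is the smallest set
of the form $\{\eta:\Pi(\{\eta\})\geq x\}$ with posterior mass at least
$1-\gamma$. For an integer $k\geq0$, its $k$-enlargement $C_{\gamma,k}$
consists of all assignments within distance $k$ of $D_\gamma$. The
confidence level of $C_{\gamma,k}$ is
\[
  \conf_n(\gamma,k)=\min_{\theta\in\Theta_n}
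  P_\theta(\theta\in C_{\gamma,k}).
\]
\end{definition}
Breaking ties at the cut-off gives subsets of $D_\gamma$, so our
non-coverage results hold for every tie-breaking rule.

Fix true assignments $\theta=\theta_n$, represented so that
$m=\sum_i\theta_i\leq n/2$. Write
\[
  \sigma_i=1-2\theta_i,\quad \delta=1-\frac{2m}n,\quad
  \lambda_n=\log\frac{p(1-q)}{q(1-p)},\quad \kappa=\log\frac{1-q}{1-p}.
\]
Then $\sum_i\sigma_i=n\delta$, $\lambda_n\to\lambda$ and
$n\kappa/d\to\lambda(1+c)$, where
\[
  c=\frac{2\sinh(\lambda/2)}{\lambda}-1>0.
\]
Also $-n\log\rho\asymp d$, so that $pR=np\rho^n\to0$.

Let $\scrS$ consist of the vertex sets of size less than $n/2$, together
with those of size $n/2$ that omit vertex $1$. Switching the labels in
$S\in\scrS$ gives an assignment $\theta^S$ at distance $|S|$ from $\theta$.
This identifies $\scrS$ with $\Theta_n$. The log-likelihood ratio of
$\theta^S$ against $\theta$ is
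\begin{equation}\label{eq:L}
  L(S)=-\sum_{i\in S,\,j\notin S}\sigma_i\sigma_j(\lambda_nX_{ij}-\kappa)
  =\sum_{i\in S}\xi_i+\Delta(S),
\end{equation}
where
\begin{align*}
  \xi_i&=\sigma_i\Bigl(\kappa n\delta
    -\lambda_n\sum_{j\neq i}\sigma_jX_{ij}\Bigr),\\
  \Delta(S)&=2\lambda_n\sum_{\{i,j\}\subset S}\sigma_i\sigma_jX_{ij}
    -\kappa\Bigl(\sum_{i\in S}\sigma_i\Bigr)^2 .
\end{align*}
If $X(S)$ denotes the number of edges inside $S$, then
\begin{equation}\label{eq:basic}
  |\Delta(S)|\leq2\lambda_nX(S)+\kappa|S|^2,\qquad
  \E e^{L(S)/2}=\rho^{|S|(n-|S|)}.
\end{equation}

Let $\tau(\gamma)$ be the largest number with
$\Pi(L\geq\tau(\gamma))\geq1-\gamma$, and let
$H_k=\max\{L(S):S\in\scrS,\,|S|\leq k\}$. Then
$D_\gamma=\{\theta^S:L(S)\geq\tau(\gamma)\}$, and
\begin{equation}\label{eq:criterion}
  \theta\in C_{\gamma,k}\iff\tau(\gamma)\leq H_k,\qquad
  \tau(\gamma)\leq x\iff\Pi(L\leq x)>\gamma.
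\end{equation}
Note that $H_k\geq H_0=0$ and that $\tau(\gamma)$ is non-decreasing in
$\gamma$.

The community sizes enter the limits through two quantities,
\[
  u_n=c\,\delta\sqrt d,\qquad h_n=\kappa n\delta\bmod\lambda_n .
\]
The second one locates the lattice $h_n+\lambda_n\ZZ$ that contains all
$\sigma_i\xi_i$. For $|t|<1/2$ and $j=1,2$, define the continuous functions
\[
  F_j(t,h)=\sum_{y\in h+\lambda\ZZ}\frac{y^je^{ty}}{2\cosh(y/2)}.
\]
With $\varphi$ the standard normal density, put
\[
  B(u,h)=\frac{u\varphi(u)}{c}F_1(0,h),\qquad
  s(u,h)=\Bigl(\tfrac12\varphi(u)F_2(0,h)\Bigr)^{1/2},
\]
and
\begin{equation}\label{eq:constants}
  K=\max_{u\geq0,\,h}\frac{B(u,h)}{s(u,h)},\qquad
  \Psi(x)=\sup_{u\geq0,\,h}\bigl(B(u,h)-x\,s(u,h)\bigr).
\end{equation}
By lemma~\ref{lem:fourier}, $F_1(0,\cdot)$ is odd and not identically zero,
so $K>0$. Since $B$ and $s$ vanish as $u\to\infty$, we have
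$0\leq\Psi(x)<\infty$. Moreover $\Psi(x)>0$ exactly when $x<K$. Maximizing
over $u$ gives
\[
  K^2=\frac{4}{e\sqrt{2\pi}\,c^2}\max_h\frac{F_1(0,h)^2}{F_2(0,h)},\qquad
  \Psi(0)=\frac{\max_hF_1(0,h)}{c\sqrt{2\pi e}}.
\]

\begin{remark}\label{rem:attain}
Every $(u,h)\in[0,\infty)\times[0,\lambda]$ is the limit of $(u_n,h_n)$ for
some sequence $\theta_n$. Indeed, first choose $m$ so that $u_n\to u$.
Lowering $m$ by one raises $\kappa n\delta$ by $2\kappa\to0$. A full period
of $h_n$ takes $O(n/d)$ such steps, which change $u_n$ by only
$O(d^{-1/2})$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Posterior approximation}
\label{sec:posterior}

We first describe the variables $\xi_i$, and then show that the interaction
$\Delta$ in~\eqref{eq:L} is negligible. The three lemmas of this section
are proved in appendix~\ref{app:vertex}.

With $r=\sqrt{pq}/\rho$, define the strictly convex function
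\[
  \psi(t)=\sum_{j=1}^n\log\bigl(1-r+re^{\sigma_j\lambda_nt}\bigr)
  -t\kappa n\delta,
\]
and let $t_n$ be its minimizer. The number of ambiguous vertices is
measured by
\begin{equation}\label{eq:N}
  N=\frac{\lambda_nR\,e^{\psi(t_n)}}{\sqrt{2\pi\psi''(t_n)}}.
\end{equation}
Put $t^*=\lambda^{-1}\log(1+c)$. Since $1-e^{-\lambda}<\lambda$, we have
$t^*<1/2$. For $\delta\in[0,1]$, let $t(\delta)\in[0,t^*]$ solve
\begin{equation}\label{eq:tdelta}
  \sinh(\lambda t)=\delta\bigl(1+c-\cosh(\lambda t)\bigr).
\end{equation}
This solution increases continuously from $t(0)=0$ to $t(1)=t^*$.

\begin{lemma}\label{lem:N}
We have $0\leq t_n\leq C_0\delta$ and $t_n=t(\delta)+o(1)$, as well as
\begin{equation}\label{eq:Nbounds}
  c_0\frac{R}{\sqrt d}\,\rho^{2nt_n}\leq N
  \leq C_0\frac{R}{\sqrt d}\,e^{-c_0u_n^2},\qquad
  dpR^2\leq Ne^{-c_0d}.
\end{equation}
If $u_n=O(1)$, then $N\sim\varphi(u_n)R/\sqrt d$.
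\end{lemma}

\begin{lemma}\label{lem:local}
Uniformly in $i$ and in $y\in h_n+\lambda_n\ZZ$,
\[
  nP_\theta(\sigma_i\xi_i=y)
  =Ne^{(t_n-\sigma_i/2)y}\bigl(w_n(y)+O(p\sqrt d)\bigr),
\]
where $w_n$ does not depend on $i$, and
$w_n(y)=e^{-y^2/(2\psi''(t_n))}+o(1)$ uniformly in $y$, with
$\psi''(t_n)\asymp d$. In particular,
\begin{equation}\label{eq:envelope}
  nP_\theta(\xi_i=x)\leq C_0Ne^{-x/2+t_n|x|}.
\end{equation}
\end{lemma}

Fix $\beta_0\in(1/2+t^*,1)$. Call $f=f_n$ \emph{admissible} if $|f(x)|$ is
bounded by a fixed polynomial in $|x|$ times $\min(1,e^{\beta_0x})$.
Products of admissible functions are admissible.

\begin{lemma}\label{lem:moments}
For admissible $f$ we have $\E|f(\xi_i)|=O(N/n)$. For fixed $l$, admissible
$f_1,\dots,f_l$, and uniformly in distinct vertices $i_1,\dots,i_l$,
\[
  \E\prod_{j=1}^lf_j(\xi_{i_j})=\prod_{j=1}^l\E f_j(\xi_{i_j})
  +O\bigl(p(N/n)^l\bigr).
\]
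In particular, $\sum_if(\xi_i)$ has mean and variance $O(N)$.
\end{lemma}

Let $g(x)=e^x/(1+e^x)$, and let $Q$ be the law of a random set that
contains each vertex $i$ independently with probability $g(\xi_i)$. We
compare $\Pi$ with $Q$ through the partition functions
\[
  Z(\beta,\mu)=\sum_{S\in\scrS}e^{\beta L(S)-\mu|S|},\qquad
  Z_0(\beta,\mu)=\prod_{i=1}^n\bigl(1+e^{\beta\xi_i-\mu}\bigr).
\]
Approximate independence of labels also appears in \citet{Ye20}, for a
related Gibbs measure above the exact recovery threshold. The proof below
combines a Hellinger bound, as in \citet{KvW25}, with the cluster-removal
argument of \citet{Peierls36}.

\begin{proposition}\label{prop:product}
For non-random sequences $\beta\in[1/2,2]$ and $\mu\geq-1$,
\[
  |\log Z(\beta,\mu)-\log Z_0(\beta,\mu)|\leq Ne^{-c_0d}+o_P(1).
\]
If $\Gamma=O(1)$, then also $\|\Pi-Q\|_{TV}=o_P(1)$ and
$Q(X(S)>0)=o_P(1)$.
\end{proposition}
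\begin{proof}
Let $G$ and $G_0$ be the probability measures on vertex sets whose
normalizing constants are $Z$ and $Z_0$. For $(\beta,\mu)=(1,0)$ these are
$\Pi$ and $Q$. Because $\min(1,e^v)\leq e^{v/(2\beta)}$,
\begin{equation}\label{eq:min}
  \min(1,e^{\beta x-\mu j})\leq e^{x/2+j}\qquad(j\geq0).
\end{equation}
Put $J=\lceil20R+d\rceil$, so that $J\to\infty$ and $pJ\to0$.

\emph{Size of $S$ under $G$.} Since $Z\geq1$, \eqref{eq:basic}
and~\eqref{eq:min} give
\[
  \E G(|S|>J)\leq\sum_{J<j\leq n/2}\binom nje^j\rho^{j(n-j)}
  \leq\sum_{J<j\leq n/2}\Bigl(\frac{e^2R\rho^{-j}}{j}\Bigr)^j.
\]
The expression in brackets is convex in $j$. It is at most $e^2/20+o(1)$ at
$j=J$, and equals $2e^2\rho^{n/2}=o(1)$ at $j=n/2$. So it is at most $1/2$
throughout, and $\E G(|S|>J)\to0$.

\emph{Edges inside $S$ under $G$.} Suppose that $|S|\leq J$ and that $T$ is
a connected component of the graph induced on $S$. By~\eqref{eq:L},
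\[
  L(S)\leq L(S\setminus T)+L(T)+2\kappa|T|J.
\]
For given $T$ the map $S\mapsto S\setminus T$ is injective, so
\eqref{eq:min} yields
\[
  G\bigl(|S|\leq J,\ T\text{ is a component of }S\bigr)
  \leq e^{L(T)/2+(1+\kappa J)|T|}.
\]
The variable $L(T)$ is independent of the edges inside $T$. If $|T|=j$,
then $X(T)\leq j^2$, and by Cayley's formula $T$ is connected with
probability at most $j^{j-2}p^{j-1}$. Summing over $T$,
\begin{align*}
  \E G\bigl[X(S)1\{|S|\leq J\}\bigr]
  &\leq\sum_{j=2}^J\binom njj^jp^{j-1}e^{(1+\kappa J)j}\rho^{j(n-J)}\\
  &\leq\frac1p\sum_{j\geq2}(C_0pR)^j=O(pR^2).
\end{align*}

\emph{The product measure.} By~\eqref{eq:min},
$G_0(i\in S)\leq e^{\xi_i/2+1}$, so $\E G_0[|S|]=O(R)$. Since
$\Delta(\{i,j\})$ is bounded and $L(\{i,j\})$ is independent of $X_{ij}$,
\begin{equation}\label{eq:pairs}
  \sum_{i<j}\E\bigl(X_{ij}e^{(\xi_i+\xi_j)/2}\bigr)=O(pR^2).
\end{equation}
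Hence $\E G_0[X(S)]=O(pR^2)$.

\emph{Comparison.} Let $\zeta=dpJ^2$ and
$\scrG=\{S\in\scrS:|\Delta(S)|\leq\zeta\}$. The bounds above,
\eqref{eq:basic} and Markov's inequality show that $G(\scrG)$ and
$G_0(\scrG)$ tend to one in probability. For $S\in\scrG$,
\[
  e^{-2\zeta}\leq\frac{Z\,G(\{S\})}{Z_0\,G_0(\{S\})}\leq e^{2\zeta}.
\]
Summing over $\scrG$ gives $|\log(Z/Z_0)|\leq2\zeta+o_P(1)$. The first
claim follows from $\zeta=O(dpR^2+pd^3)$ and~\eqref{eq:Nbounds}. If
$\Gamma=O(1)$, then $\zeta\to0$ and $pR^2\to0$. So $G/G_0\to1$ uniformly on
$\scrG$, in probability, and the remaining claims follow.
\end{proof}

The functions $\log(1+e^x)$ and $\log(1+e^{x+1})$ are admissible, so
\begin{equation}\label{eq:logZ}
  0\leq\log Z(1,0)\leq\log Z(1,-1)=O_P(N)+o_P(1).
\end{equation}
Since $\Pi(\{\theta\})=1/Z(1,0)$, the posterior recovers $\theta$ exactly
if $N\to0$. This holds for all community sizes if $R/\sqrt d\to0$, which in
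the Chernoff-Hellinger phase is~\eqref{eq:mns}. The constant $4$
in~\eqref{eq:kvw} is therefore not caused by the unknown sizes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Cut-offs and enlargements}
\label{sec:cutoff}

By~\eqref{eq:criterion}, coverage is decided by comparing $\tau(\gamma)$
with $H_k$. We estimate them in turn.

\subsection{The cut-off of a highest-posterior set}

Under $Q$, the sum $\sum_{i\in S}\xi_i$ has mean and variance
\[
  A=\sum_i\xi_ig(\xi_i),\qquad V=\sum_i\xi_i^2g(\xi_i)g(-\xi_i).
\]
Write $\bar A=\E A$ and $\bar V=\E V$.

\begin{lemma}\label{lem:AV}
We have $A-\bar A=O_P(\sqrt N)$, $V-\bar V=O_P(\sqrt N)$, $\bar V\asymp N$
and
\begin{equation}\label{eq:bias}
  \bar A=\delta N\bigl(F_1(t_n,h_n)+o(1)\bigr)+o(1).
\end{equation}
If $\delta\to0$, then $\bar V\sim\frac12NF_2(0,h_n)$. If in addition
$N\to\infty$ and $N=O(d)$, then $(A-\bar A)/\bar V^{1/2}$ is asymptotically
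standard normal.
\end{lemma}
\begin{proof}
The first two claims follow from lemma~\ref{lem:moments}. Since
$g(x)e^{-x/2}=1/(2\cosh(x/2))$ is even, lemma~\ref{lem:local} gives
\[
  \bar A=\frac Nn\sum_i\sigma_i\sum_{y\in h_n+\lambda_n\ZZ}
  \frac{ye^{t_ny}w_n(y)}{2\cosh(y/2)}+O(Np\sqrt d).
\]
Here $\sum_i\sigma_i=n\delta$ and $Np\sqrt d=O(pR)\to0$. The inner sum is
$F_1(t_n,h_n)+o(1)$ by dominated convergence, which proves~\eqref{eq:bias}.
In the same way,
\[
  \bar V=N\sum_{y\in h_n+\lambda_n\ZZ}\frac{y^2e^{t_ny}}{2\cosh(y/2)}\,
  \frac1n\sum_ig(-\sigma_iy)+o(N),
\]
which is of order $N$. The same formula, with $g(\sigma_iy)$ in place of
$g(-\sigma_iy)$, holds for $\sum_i\E(\xi_ig(\xi_i))^2$. Both averages over
$i$ equal $1/2+O(\delta)$. So if $\delta\to0$, both expressions are
asymptotic to $\frac12NF_2(0,h_n)$.

For the last claim, define $A'$ like $A$, from independent variables with
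the same marginal laws as the $\xi_i$. Each cumulant of $A'$ is $O(N)$, and
its variance is asymptotic to $\bar V$. Hence the moments of
$(A'-\bar A)/\bar V^{1/2}$ converge to standard normal moments. Expanding
powers and applying lemma~\ref{lem:moments}, the $l$-th central moments of
$A$ and $A'$ differ by $O(pN^l)$. This tends to zero because $N=O(\log n)$,
and the method of moments applies.
\end{proof}

\begin{proposition}\label{prop:cutoff}
Let $z_n=\Phi^{-1}(1-\gamma_n)$ and suppose that $N\to\infty$. Assume
either that
\begin{itemize}
\item[(1.)] $\gamma_n$ is constant and $N=O(d)$, or that
\item[(2.)] $|z_n|\to\infty$, $z_n^2=o(N)$ and $N=O(d^2z_n^2)$.
\end{itemize}
Then $\tau(\gamma_n)=A-\bigl(z_n+o_P(1+|z_n|)\bigr)\bar V^{1/2}$.
\end{proposition}
\begin{proof}
The first two derivatives of $\beta\mapsto\log Z_0(\beta,0)$ at $\beta=1$
are $A$ and $V$. For $\beta\geq\beta_0$ the third derivative is bounded in
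absolute value by $\sum_i|\xi_i|^3e^{-\beta_0|\xi_i|}=O_P(N)$. Since
$\Pi[e^{\epsilon L}]=Z(1+\epsilon,0)/Z(1,0)$,
proposition~\ref{prop:product} and lemma~\ref{lem:AV} give, for non-random
$\epsilon\to0$,
\begin{equation}\label{eq:laplace}
  \log\Pi\bigl[e^{\epsilon(L-A)}\bigr]
  =\tfrac12\epsilon^2\bar V(1+o_P(1))+O(Ne^{-c_0d})+o_P(1).
\end{equation}
Put $v_n=1$ in case~(1.) and $v_n=z_n^2$ in case~(2.), and let
$T_n=(L-A)/(v_n\bar V)^{1/2}$. In both cases $v_n=o(\bar V)$ and
$Ne^{-c_0d}=o(v_n)$. Taking $\epsilon=x(v_n/\bar V)^{1/2}$
in~\eqref{eq:laplace}, we find that
\[
  v_n^{-1}\log\Pi\bigl[e^{xv_nT_n}\bigr]\to x^2/2
\]
in probability, for each real $x$. Every subsequence has a further
subsequence along which, almost surely, this holds for all rational $x$,
and hence by convexity for all $x$. We apply lemma~\ref{lem:GE} along it.

In case~(1.) the posterior law of $T_n$ tends to the standard normal law,
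so its $\gamma_n$-quantile tends to $-z_n$. In case~(2.),
$\log\Pi(\pm T_n\geq x)\sim-x^2z_n^2/2$ for all $x>0$, while
$\log\min(\gamma_n,1-\gamma_n)\sim-z_n^2/2$. So the $\gamma_n$-quantile of
$T_n$ is $-\operatorname{sign}(z_n)+o(1)$. In both cases the claim follows
from~\eqref{eq:criterion}.
\end{proof}

\subsection{The gain from enlargement}

\begin{proposition}\label{prop:gain}
Let $k=k_n$ and $\mu=\mu_n\geq0$ be non-random.
\begin{itemize}
\item[(1.)] We have
$H_k\leq\mu k+O_P\bigl(Ne^{-(1/2-t_n)\mu}+Ne^{-c_0d}+1\bigr)$.
\item[(2.)] If $\delta\log d\to0$, $\mu\leq\log d$ and
$Ne^{-\mu/2}\to\infty$, then with high probability
\[
  H_k\geq\mu\min\bigl(k,\,c_0Ne^{-\mu/2}\bigr)-Ne^{-c_0d}.
\]
\item[(3.)] If $k\to\infty$ and $N=o(k)$, then with high probability
$\theta\in C_{\gamma,k}$ for all $\gamma$.
\end{itemize}
\end{proposition}
\begin{proof}
(1.) Clearly $H_k\leq\mu k+\log Z(1,\mu)$. Substituting $x=\mu+x'$
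in~\eqref{eq:envelope} gives
\[
  \E\log Z_0(1,\mu)=\sum_i\E\log(1+e^{\xi_i-\mu})
  \leq C_0Ne^{-(1/2-t_n)\mu}.
\]
Now use Markov's inequality and proposition~\ref{prop:product}.

(2.) Let $U=\{i:\mu\leq\xi_i<\mu+\lambda_n\}$. This interval contains
exactly one point of the lattice that carries $\xi_i$. Since $t_n\mu\to0$
and $\mu=o(\sqrt d)$, lemma~\ref{lem:local} gives
$\E|U|\asymp Ne^{-\mu/2}$. By lemma~\ref{lem:moments}, the variance of
$|U|$ is at most $\E|U|+O(pN^2)$. This is $o((\E|U|)^2)$ because $pd\to0$,
so $|U|/\E|U|\to1$ in probability.

By~\eqref{eq:pairs}, $\E X(U)=O(pR^2)$. Hence \eqref{eq:basic} gives
$\max_{S\subset U}|\Delta(S)|=O_P(pR^2)$, which by~\eqref{eq:Nbounds} is at
most $Ne^{-c_0d}$ with high probability. Evaluate~\eqref{eq:L} at a subset
of $U$ of size $\min(k,|U|)$.

(3.) If $|S|>k$, then $L(S)\leq\log Z(1,-1)-k$. By~\eqref{eq:logZ} this
bound is negative with high probability. As $L(\emptyset)=0$, the
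maximizers of $L$ then lie within distance $k$ of $\theta$, and they belong
to every $D_\gamma$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Uncertainty quantification}
\label{sec:uq}

All results in this section assume~\eqref{eq:assumption} and the uniform
prior.

\subsection{Critical credible levels and radii}

\begin{theorem}\label{thm:tradeoff}
Suppose that $\Gamma\to\infty$, and that the credible levels $1-\gamma_n$
and radii $k_n$ satisfy
\[
  \frac{\Phi^{-1}(1-\gamma_n)}{\sqrt\Gamma}\to x\in\mathbb{R},\qquad
  \frac{k_n\,d\log d}{R}\to y\in[0,\infty).
\]
\begin{itemize}
\item[(1.)] Along assignments with $(u_n,h_n)\to(u,h)$, $u<\infty$, the
coverage of $C_{\gamma_n,k_n}$ tends to one if $y>B(u,h)-xs(u,h)$, and to
zero if $y<B(u,h)-xs(u,h)$.
\item[(2.)] If $y<\Psi(x)$, then $\conf_n(\gamma_n,k_n)\to0$.
\item[(3.)] If $y>\Psi(x)$ or $x>K$, then $\conf_n(\gamma_n,k_n)\to1$.
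\end{itemize}
\end{theorem}
\begin{proof}
Write $z_n=\Phi^{-1}(1-\gamma_n)$. Note that $R/\sqrt d=\Gamma d$ and
$R/d=\Gamma\sqrt d$.

(1.) Lemmas~\ref{lem:N} and~\ref{lem:AV} give
\[
  N\sim\varphi(u)\Gamma d,\qquad \bar V\sim s(u,h)^2\,\Gamma d,\qquad
  A=\bigl(B(u,h)+o_P(1)\bigr)\Gamma\sqrt d.
\]
If $x\neq0$, case~(2.) of proposition~\ref{prop:cutoff} applies, and
\begin{equation}\label{eq:taulimit}
  \tau(\gamma_n)=\bigl(B(u,h)-xs(u,h)+o_P(1)\bigr)\Gamma\sqrt d.
\end{equation}
For $x=0$ the same follows by monotonicity, comparing $z_n$ with
$\pm\epsilon\sqrt\Gamma$ for small $\epsilon>0$.

Next, part~(1.) of proposition~\ref{prop:gain} with $\mu=(1+\epsilon)\log d$
gives $H_k\leq((1+\epsilon)y+o_P(1))\Gamma\sqrt d$. For $\mu=\log d$ we have
$Ne^{-\mu/2}\asymp\Gamma\sqrt d\gg k$, so part~(2.) gives
$H_k\geq(y-o(1))\Gamma\sqrt d$ with high probability. Hence
$H_k=(y+o_P(1))\Gamma\sqrt d$. Compare with~\eqref{eq:taulimit} and
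use~\eqref{eq:criterion}.

(2.) Choose $(u,h)$ with $y<B(u,h)-xs(u,h)$, and apply
remark~\ref{rem:attain} and part~(1.).

(3.) We must show that coverage tends to one along every sequence
$\theta_n$, and we may pass to subsequences. If $u_n$ is bounded, part~(1.)
applies. So let $u_n\to\infty$. By~\eqref{eq:Nbounds} and
lemma~\ref{lem:AV},
\begin{equation}\label{eq:far}
  N=o(\Gamma d),\qquad\delta^2N=o(\Gamma),\qquad
  A=O_P(\delta N+\sqrt N+1).
\end{equation}
Since $\Psi\geq0$ and $K>0$, the hypothesis implies that $x>0$ or $y>0$.

\emph{Suppose that $x>0$.} If $N=o(\Gamma)$, then
$\log\Pi(\{\theta\})=o_P(\Gamma)$ by~\eqref{eq:logZ}, while
$\log\gamma_n\sim-x^2\Gamma/2$. So $\Pi(L\leq0)>\gamma_n$ with high
probability, which gives coverage. Otherwise we may assume that $N/\Gamma$
is bounded away from zero. By~\eqref{eq:far} we can choose $z_n'\to\infty$
with
\[
  \delta^2N+N/d^2\ll z_n'^2\ll\Gamma.
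\]
Then $z_n'\leq z_n$ for large $n$, and proposition~\ref{prop:cutoff}
applied to $z_n'$ gives
$\tau(\gamma_n)\leq-(1+o_P(1))z_n'\bar V^{1/2}$. This is negative with high
probability.

\emph{Suppose that $y>0$}, so that $k\asymp\Gamma\sqrt d/\log d\to\infty$.
If $N=o(k)$, use part~(3.) of proposition~\ref{prop:gain}. Otherwise we may
assume that $k=O(N)$. Then $N/\Gamma$ is at least of order $\sqrt d/\log d$.
By~\eqref{eq:Nbounds} this forces $u_n^2=O(\log d)$, and hence
$\delta\log d\to0$. Proposition~\ref{prop:cutoff} applied to
$z_n'=-(|x|+1)\sqrt\Gamma\leq z_n$, together with~\eqref{eq:far}, gives
\[
  \tau(\gamma_n)\leq O_P\bigl(\sqrt{\Gamma N}\bigr).
\]
Now apply part~(2.) of proposition~\ref{prop:gain} with
$\mu=\frac14\log d$. We have
\[
  \mu k\asymp\Gamma\sqrt d\gg\sqrt{\Gamma N},\qquad
  Nd^{-1/8}\gg\sqrt{\Gamma N},\qquad Ne^{-c_0d}\ll\sqrt{\Gamma N}.
\]
So $H_k/\sqrt{\Gamma N}\to\infty$ in probability, and coverage tends to
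one.
\end{proof}

\begin{corollary}\label{cor:critical}
Suppose that $\Gamma\to\infty$ and fix $0<\epsilon<1$. For fixed $\gamma$,
\[
  \conf_n(\gamma,k_n)\to
  \begin{cases}
    0,&\text{if }k_n\leq(1-\epsilon)\Psi(0)R/(d\log d),\\
    1,&\text{if }k_n\geq(1+\epsilon)\Psi(0)R/(d\log d).
  \end{cases}
\]
Without enlargement,
\[
  \conf_n(\gamma_n,0)\to
  \begin{cases}
    0,&\text{if }\log(1/\gamma_n)\leq(1-\epsilon)K^2\Gamma/2,\\
    1,&\text{if }\log(1/\gamma_n)\geq(1+\epsilon)K^2\Gamma/2.
  \end{cases}
\]
\end{corollary}
\begin{proof}
By monotonicity it suffices to treat equality in the four conditions, up to
rounding of $k_n$. Apply theorem~\ref{thm:tradeoff} with
$(x,y)=(0,(1\pm\epsilon)\Psi(0))$ and with $(x,y)=(K\sqrt{1\pm\epsilon},0)$.
\end{proof}

\begin{example}\label{ex:oscillation}
Let $\Gamma\to\infty$, fix $\gamma$ and $u>0$, and take $k_n=0$. By
part~(1.) of theorem~\ref{thm:tradeoff}, the coverage of $D_\gamma$ tends
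to zero if $F_1(0,h)>0$ and to one if $F_1(0,h)<0$. Both signs occur. The
phase $h_n$ completes a period each time $m$ changes by
$\lambda_n/(2\kappa)\sim n/(2(1+c)d)$. Thus moving a vanishing fraction of
the vertices from one community to the other turns limiting coverage one
into limiting coverage zero.
\end{example}

\begin{remark}
The critical radius cannot be reached through posterior concentration. Let
$u_n=O(1)$ and $N\to\infty$. By lemmas~\ref{lem:local}
and~\ref{lem:moments}, $\log Z_0(1,0)-\log Z_0(1,1)\geq c_0N$ with high
probability. Proposition~\ref{prop:product} then gives
\[
  \Pi(|S|\leq k)\leq e^kZ(1,1)/Z(1,0)\leq e^{k-c_0N}
\]
with high probability. So balls around the truth of radius $o(R/\sqrt d)$,
including those of the critical radius, have vanishing posterior mass.
\end{remark}

\subsection{The threshold for nominal coverage}

\begin{theorem}\label{thm:threshold}
Fix $\gamma\in(0,1)$, put $z=\Phi^{-1}(1-\gamma)$, and suppose that
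$\Gamma\to\Gamma_\infty\in[0,\infty]$. Then
\begin{equation}\label{eq:window}
  \liminf_n\conf_n(\gamma,0)\geq\Phi\bigl(z-K\sqrt{\Gamma_\infty}\bigr).
\end{equation}
If $R/\sqrt d\to\infty$, which is automatic when $\Gamma_\infty>0$, then
$\conf_n(\gamma,0)$ converges to the right-hand side. Consequently, whether
or not $\Gamma$ converges,
\[
  \liminf_n\conf_n(\gamma,0)\geq1-\gamma\quad\text{if and only if}\quad
  \Gamma\to0.
\]
\end{theorem}
\begin{proof}
The case $\Gamma_\infty=\infty$ is part of corollary~\ref{cor:critical}.
Let $\Gamma_\infty<\infty$, so that $N=O(d)$. Take any sequence $\theta_n$,
and pass to a subsequence along which $h_n\to h$, $u_n\to u\in[0,\infty]$
and $N\to N_\infty\in[0,\infty]$. If $N_\infty=0$, coverage tends to one
by~\eqref{eq:logZ}. If $N_\infty>0$, then \eqref{eq:Nbounds} gives
$u_n^2=O(\log d)$, so $\delta\to0$ and $t_n\to0$. Two cases remain.

\emph{The case $N_\infty=\infty$.} By proposition~\ref{prop:cutoff} and
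lemma~\ref{lem:AV},
\begin{equation}\label{eq:gauss}
  P_\theta(\theta\in D_\gamma)=P_\theta(\tau(\gamma)\leq0)
  =\Phi\bigl(z-\bar A/\bar V^{1/2}\bigr)+o(1).
\end{equation}
If $u<\infty$, then
$\bar A/\bar V^{1/2}\to\sqrt{\Gamma_\infty}\,B(u,h)/s(u,h)$, which is at
most $K\sqrt{\Gamma_\infty}$. If $u=\infty$, then $\delta^2N\to0$
by~\eqref{eq:Nbounds}, so $\bar A/\bar V^{1/2}\to0$.

\emph{The case $0<N_\infty<\infty$.} We show that the lower limit of the
coverage is at least $1-\gamma$. Fix an integer $l$, put
$y_j=h_n+\lambda_nj$, and define
\[
  M_j^\pm=\#\{i:\sigma_i=\pm1,\ \sigma_i\xi_i=y_j\},\qquad|j|\leq l.
\]
By lemmas~\ref{lem:local} and~\ref{lem:moments}, the joint factorial
moments of these counts converge to those of independent Poisson variables
with means $\frac12N_\infty e^{\mp(h+\lambda j)/2}$. The counts are
integer-valued, so their joint law is within $o(1)$ in total variation of
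that of independent Poisson variables with means
$\frac12N_\infty e^{\mp y_j/2}$. Let $U$ be the set of vertices counted,
and put
\[
  T=Q\Bigl(\sum_{i\in S\cap U}\xi_i\leq0\Bigr).
\]
For each $n$, this is a function of the counts.

Consider $T$ under the Poisson law, and condition on the totals
$M_j^++M_j^-$. We then have finitely many points $i$ with given positions
$y(i)$ and independent signs $\sigma_i$, where $\sigma_i=\pm1$ with
probability $g(\mp y(i))$. Under $Q$, the sign of point $i$ is switched
with probability $g(\sigma_iy(i))$. The resulting signs $\sigma_i'$
therefore form an independent copy of the $\sigma_i$. With
$W=\sum_i\sigma_iy(i)$ and $W'=\sum_i\sigma_i'y(i)$, we have
$\sum_{i\in S\cap U}\xi_i=(W-W')/2$. So $T=P(W'\geq W\,|\,W)$ is a
$p$-value: it is at most $x$ with probability at most $x$. Returning to the
graph,
\[
  P_\theta(T\leq x)\leq x+o(1)\qquad(x\geq0).
\]

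If $X(S)=0$, then $\Delta(S)\leq0$, because $\kappa>0$.
Proposition~\ref{prop:product} thus gives
\[
  \Pi(L\leq0)\geq T-Q(S\not\subset U)-o_P(1).
\]
By~\eqref{eq:envelope},
$\E Q(S\not\subset U)\leq\sum_i\E\bigl(g(\xi_i)1\{i\notin U\}\bigr)
\leq C_0Ne^{-\lambda l/4}$. Using~\eqref{eq:criterion} and Markov's
inequality, we obtain for every $\epsilon>0$,
\[
  \limsup_nP_\theta(\theta\notin D_\gamma)
  \leq\gamma+2\epsilon+C_0N_\infty e^{-\lambda l/4}/\epsilon.
\]
Let $l\to\infty$ and then $\epsilon\to0$. This completes the proof
of~\eqref{eq:window}.

If $R/\sqrt d\to\infty$, use remark~\ref{rem:attain} to choose $\theta_n$
such that $(u_n,h_n)$ tends to a maximizer of $B/s$. Then $N\to\infty$, and
\eqref{eq:gauss} shows that the bound is attained. The final equivalence
follows by passing to subsequences along which $\Gamma$ converges, since
$K>0$.
\end{proof}

\begin{corollary}\label{cor:CH}
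Let $p_n=a_n\log(n)/n$ and $q_n=b_n\log(n)/n$, with $a_n\to a$, $b_n\to b$
and $a>b>0$. For fixed $\gamma$, we have
$\liminf_n\conf_n(\gamma,0)\geq1-\gamma$ if and only if
\begin{equation}\label{eq:three}
  \bigl((\sqrt{a_n}-\sqrt{b_n})^2-2\bigr)\log n+3\log\log n\to\infty.
\end{equation}
If this expression tends to $-\infty$, then $\conf_n(\gamma,0)\to0$.
\end{corollary}
\begin{proof}
We have $n\log\rho=-\frac12(\sqrt{a_n}-\sqrt{b_n})^2\log n+o(1)$ and
$d\asymp\log n$. So the expression in~\eqref{eq:three} equals
$-2\log\Gamma+O(1)$.
\end{proof}

For instance, if $(\sqrt{a_n}-\sqrt{b_n})^2=2-2\log\log(n)/\log(n)$, exact
recovery is impossible by~\eqref{eq:mns}. Yet the confidence level of
$D_\gamma$ tends to exactly $1-\gamma$, for every $\gamma$.

\subsection{Communities in fixed unequal proportions}

The least favourable assignments above have nearly equal communities and a
particular phase. When the imbalance does not vanish, failure can occur at
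every phase.

\begin{theorem}\label{thm:unequal}
Suppose that $\delta\to\delta_\infty\in(0,1]$ and $N\to\infty$. With
$t=t(\delta_\infty)$ and $\omega=2\pi^2/\lambda$, assume that
\begin{equation}\label{eq:positive}
  \frac{\sin(\pi t)}{\cos^2(\pi t)}
  >2\sum_{j\geq1}\frac{\cosh(j\omega)}{\sinh^2(j\omega)}.
\end{equation}
If $\log(1/\gamma_n)=o(N)$ and $k_n=o(N)$, then
$P_\theta(\theta\in C_{\gamma_n,k_n})\to0$.
\end{theorem}
\begin{proof}
Choose $z_n'\geq\Phi^{-1}(1-\gamma_n)$ with $z_n'\to\infty$ and
$N/d^2\leq z_n'^2=o(N)$. By proposition~\ref{prop:cutoff} and
lemma~\ref{lem:AV},
\[
  \tau(\gamma_n)\geq N\bigl(\delta_\infty F_1(t,h_n)+o_P(1)\bigr).
\]
By lemma~\ref{lem:fourier}, \eqref{eq:positive} implies that
$\min_hF_1(t,h)>0$. Part~(1.) of proposition~\ref{prop:gain}, with
$\mu\to\infty$ so slowly that $\mu k_n=o(N)$, gives $H_{k_n}=o_P(N)$. Now
use~\eqref{eq:criterion}.
\end{proof}

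\begin{example}\label{ex:nine}
Let $p_n/q_n\to9$. Then $c=0.2136\ldots$ and $\omega=8.983\ldots$, and the
right-hand side of~\eqref{eq:positive} is less than $5.1\cdot10^{-4}$. For
$\delta_\infty\geq0.002$, equation~\eqref{eq:tdelta} gives
$t>1.9\cdot10^{-4}$, so the left-hand side exceeds $5.9\cdot10^{-4}$. If
$d=o(\log n)$, then $N=n^{1-o(1)}$ by~\eqref{eq:Nbounds}. In that case, for
\emph{every} sequence of assignments with $\lim m/n\leq0.499$, the coverage
of a highest-posterior set of fixed credible level tends to zero. It still
does so after enlargement by $n^{1-\epsilon}$, for any fixed $\epsilon>0$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:discussion}

Under~\eqref{eq:assumption}, the results show how far the conditions of
\citet{KvW25} can be relaxed for highest-posterior sets. For nominal
coverage, condition~\eqref{eq:kvw} can be replaced by~\eqref{eq:three}.
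When $\Gamma\to\infty$, the radius $en\rho^{n/2}$ can be reduced to
$(1+\epsilon)\Psi(0)n\rho^n/(d\log d)$. Neither can be relaxed further.

Unlike their bounds, ours are asymptotic, and the worst-case limits may be
approached very slowly. The constants $K$ and $\Psi(0)$ carry a factor
$e^{-2\pi^2/\lambda}$; for $p_n/q_n\to9$ one finds $K\approx0.002$. At
moderate degrees we expect the dependence of~\eqref{eq:bias} on $t_n$,
which drives theorem~\ref{thm:unequal}, to matter more than the oscillation
in $h_n$.

The loss of coverage is due to the unknown sizes. If the sizes are known,
vertex permutations act transitively on the parameter space. By the
standard invariance argument, the coverage of $D_\gamma$ is then constant
and equal to its prior average, which is at least $1-\gamma$. With unknown
sizes this argument still works if $p+q=1$, because complementing the edges
across a cut is then a symmetry of the model (the gauge symmetry of
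\citealp{Nishimori81}). The numerical examples of \citet{KvW25} have
$p=0.9$ and $q=0.1$, so the under-coverage found here cannot occur in them.

We have not treated bounded degrees, the case $p_n<q_n$, or ratios
$p_n/q_n$ that tend to one or to infinity. The lower bounds concern the
uniform prior, and do not exclude better coverage under priors that adapt
to the community sizes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\section{Notation and conventions}
\label{app:notation}

Unless restricted explicitly, statements hold for every sequence
$\theta_n\in\Theta_n$, also along subsequences, and inequalities are meant
for large $n$. The symbols $\E$, $O_P$ and $o_P$ refer to $P_{\theta_n}$,
and an event holds with high probability if its $P_{\theta_n}$-probability
tends to one. For a measure $G$ on vertex sets, $G[f]$ is the mean of
$f(S)$. The constants $c_0>0$ and $C_0<\infty$ depend only on $\lambda$ and
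may change between occurrences. We write $x_n\ll y_n$ for $x_n=o(y_n)$, and
$x_n\asymp y_n$ if $x_n=O(y_n)$ and $y_n=O(x_n)$.

\section{Likelihood ratios for single vertices}
\label{app:vertex}

We use exponential tilting followed by a local limit theorem, as in
\citet{Bahadur60}. Let $I_1,\dots,I_n$ be independent Bernoulli variables
with mean $r$, on a space with probability $P$ and expectation $E$, and put
\[
  Y=\kappa n\delta-\lambda_n\sum_{j=1}^n\sigma_jI_j
  =-\sum_{j=1}^n\sigma_j(\lambda_nI_j-\kappa).
\]
Then $\psi(t)=\log Ee^{-tY}$.

\subsection{The law of a single vertex}

\begin{proof}[Proof of lemma~\ref{lem:N}]
We have $\psi(0)=0$ and
$\psi'(0)=n\delta(\lambda_nr-\kappa)=-(c\lambda+o(1))\delta d$. Uniformly in
$t\in[0,1/2]$ and $\delta\in[0,1]$,
\begin{align*}
  \psi'(t)/(\lambda d)
  &=\sinh(\lambda t)-\delta\bigl(1+c-\cosh(\lambda t)\bigr)+o(1),\\
  \psi''(t)/(\lambda^2d)&=\cosh(\lambda t)+\delta\sinh(\lambda t)+o(1).
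\end{align*}
Hence the minimizer exists, $t_n=t(\delta)+o(1)$, $t_n\asymp\delta$ and
$-\psi(t_n)\asymp\delta^2d$. This gives the upper bound on $N$. If
$u_n=O(1)$, then $\psi''\sim\lambda^2d$ on $[0,t_n]$, so
$\psi(t_n)=-u_n^2/2+o(1)$ and $N\sim\varphi(u_n)R/\sqrt d$.

Since $Ee^{\pm(\lambda_nI_j-\kappa)/2}=1/\rho$, we have
$\psi(-1/2)=-n\log\rho$. By convexity,
$\psi(t_n)\geq-2t_n\psi(-1/2)=2nt_n\log\rho$, which is the lower bound on
$N$. It follows that $dpR^2/N=O(d^{5/2}\rho^{n(1-2t_n)})$. This is at most
$e^{-c_0d}$, because $t^*<1/2$ and $-n\log\rho\asymp d$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:local}]
Let $Y_i=Y+\lambda_n\sigma_iI_i$. Under the measure with density
$e^{L(\{i\})/2}/\rho^{n-1}$ with respect to $P_\theta$, the edges at $i$
are independent with mean $r$. Since $L(\{i\})=\xi_i-\kappa$,
\[
  P_\theta(\sigma_i\xi_i=y)=\rho^{n-1}e^{(\kappa-\sigma_iy)/2}P(Y_i=y).
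\]
Let $\tilde P$ have density $e^{-t_nY-\psi(t_n)}$ with respect to $P$.
Under $\tilde P$ the $I_j$ are independent with means $O(p)$, and $Y$ has
mean zero and variance $\psi''(t_n)$. Moreover
$Ee^{-t_nY_i}=(1+O(p))e^{\psi(t_n)}$ and $\tilde P(Y_i\neq Y)=O(p)$.
Therefore
\[
  P(Y_i=y)=e^{t_ny}\,Ee^{-t_nY_i}\,\tilde P(Y_i=y)
  =e^{t_ny+\psi(t_n)}\bigl(\tilde P(Y=y)+O(p)\bigr).
\]
This is the stated formula, with $w_n(y)=\sqrt{2\pi v}\,\tilde P(Y=y)$ and
$v=\psi''(t_n)/\lambda_n^2\asymp d$.

Under $\tilde P$, the integer-valued sum $\sum_j\sigma_jI_j$ has variance
$v\to\infty$ and satisfies the central limit theorem. At $x\in[-\pi,\pi]$
its characteristic function has modulus at most
$e^{-2v\sin^2(x/2)}\leq e^{-2vx^2/\pi^2}$. Fourier inversion and dominated
convergence give the uniform approximation of $w_n$.
\end{proof}

\subsection{Dependence between vertices}

The dependence is removed by conditioning on shared edges, as in lemma~3.4
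of \citet{Mossel16}.

\begin{proof}[Proof of lemma~\ref{lem:moments}]
The first claim follows by summing~\eqref{eq:envelope} over a lattice of
spacing $\lambda_n$, because $\limsup t_n\leq t^*<\beta_0-1/2<1/2$.

Let $\mathscr{E}$ be the event that there is an edge among
$i_1,\dots,i_l$, which has probability $O(p)$. Let $\xi^0_{i_j}$ be
$\xi_{i_j}$ computed without these edges. The variables $\xi^0_{i_j}$ are
independent of each other and of $\mathscr{E}$. They equal $\xi_{i_j}$
outside $\mathscr{E}$, and always differ from it by at most $l\lambda_n$.
The functions $\bar f_j(x)=\sup_{|x'-x|\leq l\lambda_n}|f_j(x')|$ are
admissible, so
\[
  \E\bar f_j(\xi^0_{i_j})
  =\E\bigl(\bar f_j(\xi_{i_j})\,\big|\,\mathscr{E}^c\bigr)=O(N/n).
\]
It follows that
\[
  \Bigl|\E\prod_jf_j(\xi_{i_j})-\prod_j\E f_j(\xi^0_{i_j})\Bigr|
  \leq2P_\theta(\mathscr{E})\prod_j\E\bar f_j(\xi^0_{i_j})
  =O\bigl(p(N/n)^l\bigr).
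\]
Likewise $\E f_j(\xi_{i_j})-\E f_j(\xi^0_{i_j})=O(pN/n)$, which proves the
second claim. With $l=2$, the variance of $\sum_if(\xi_i)$ is
$O(N+pN^2)=O(N)$.
\end{proof}

\section{Auxiliary results}
\label{app:aux}

\begin{lemma}\label{lem:fourier}
With $\omega=2\pi^2/\lambda$,
\[
  F_1(0,h)=\omega\sum_{j\geq1}\frac{\sinh(j\omega)}{\cosh^2(j\omega)}
  \sin\frac{2\pi jh}{\lambda}.
\]
If $0<t<1/2$ satisfies~\eqref{eq:positive}, then $\min_hF_1(t,h)>0$.
\end{lemma}
\begin{proof}
For complex $v$ with $|\operatorname{Re}v|<1/2$, Euler's beta integral
gives $\int e^{vy}/(2\cosh(y/2))\,dy=\pi/\cos(\pi v)$. Differentiate in $v$
and apply Poisson summation, to obtain
\[
  F_1(t,h)=\frac\omega2\sum_{j\in\ZZ}
  \frac{\sin(\pi t-\mathrm{i}j\omega)}{\cos^2(\pi t-\mathrm{i}j\omega)}\,
  e^{2\pi\mathrm{i}jh/\lambda}.
\]
For $t=0$, pairing $j$ with $-j$ gives the first claim. In general,
$|\sin(\pi t-\mathrm{i}j\omega)|\leq\cosh(j\omega)$ and
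$|\cos(\pi t-\mathrm{i}j\omega)|\geq|\sinh(j\omega)|$. So
under~\eqref{eq:positive}, the term $j=0$ exceeds the sum of the moduli of
all other terms.
\end{proof}

The last lemma collects two classical results: the continuity theorem of
\citet{Curtiss42}, and the quadratic case of the G\"artner-Ellis theorem
\citep[theorem~2.3.6]{Dembo98}.

\begin{lemma}\label{lem:GE}
Let $T_n$ be real random variables such that
$v_n^{-1}\log Ee^{xv_nT_n}\to x^2/2$ for all real $x$. If $v_n=1$, then
$T_n$ is asymptotically standard normal. If $v_n\to\infty$, then
$v_n^{-1}\log P(\pm T_n\geq x)\to-x^2/2$ for every $x>0$ and both signs.
\end{lemma}

\begin{thebibliography}{99}\small

\bibitem[Abbe et~al.(2016)]{Abbe16}
Abbe, E., Bandeira, A.~S. and Hall, G. (2016). Exact recovery in the
stochastic block model. \emph{IEEE Trans. Inform. Theory} 62, 471--487.

\bibitem[Abbe and Sandon(2015)]{Abbe15}
Abbe, E. and Sandon, C. (2015). Community detection in general stochastic
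block models: fundamental limits and efficient algorithms for recovery.
\emph{Proc. 56th FOCS}, 670--688.

\bibitem[Bahadur and Ranga Rao(1960)]{Bahadur60}
Bahadur, R.~R. and Ranga Rao, R. (1960). On deviations of the sample mean.
\emph{Ann. Math. Statist.} 31, 1015--1027.

\bibitem[Brown et~al.(2001)]{Brown01}
Brown, L.~D., Cai, T.~T. and DasGupta, A. (2001). Interval estimation for a
binomial proportion. \emph{Statist. Sci.} 16, 101--133.

\bibitem[Cox(1993)]{Cox93}
Cox, D.~D. (1993). An analysis of Bayesian inference for nonparametric
regression. \emph{Ann. Statist.} 21, 903--923.

\bibitem[Curtiss(1942)]{Curtiss42}
Curtiss, J.~H. (1942). A note on the theory of moment generating functions.
\emph{Ann. Math. Statist.} 13, 430--433.

\bibitem[Dembo and Zeitouni(1998)]{Dembo98}
Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and
Applications}, 2nd ed. Springer.

\bibitem[Freedman(1999)]{Freedman99}
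Freedman, D. (1999). On the Bernstein-von Mises theorem with
infinite-dimensional parameters. \emph{Ann. Statist.} 27, 1119--1140.

\bibitem[Holland et~al.(1983)]{Holland83}
Holland, P.~W., Laskey, K.~B. and Leinhardt, S. (1983). Stochastic
blockmodels: first steps. \emph{Social Networks} 5, 109--137.

\bibitem[Kleijn(2021)]{Kleijn21}
Kleijn, B.~J.~K. (2021). Frequentist validity of Bayesian limits.
\emph{Ann. Statist.} 49, 182--202.

\bibitem[Kleijn and van Waaij(2023)]{KvW23}
Kleijn, B.~J.~K. and van Waaij, J. (2023). Asymptotic uncertainty
quantification for communities in sparse planted bi-section models.
\emph{J. Statist. Plann. Inference} 227, 112--128.

\bibitem[Kleijn and van Waaij(2025)]{KvW25}
Kleijn, B.~J.~K. and van Waaij, J. (2025). Confidence sets in a sparse
stochastic block model with two communities of unknown sizes.
\emph{Electron. J. Statist.} 19, 5147--5170. Statements and numbering are
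cited from arXiv:2108.07078 (August 2021).

\bibitem[Mossel et~al.(2016)]{Mossel16}
Mossel, E., Neeman, J. and Sly, A. (2016). Consistency thresholds for the
planted bisection model. \emph{Electron. J. Probab.} 21, no.~21, 1--24.

\bibitem[Nishimori(1981)]{Nishimori81}
Nishimori, H. (1981). Internal energy, specific heat and correlation
function of the bond-random Ising model. \emph{Progr. Theoret. Phys.} 66,
1169--1181.

\bibitem[Peierls(1936)]{Peierls36}
Peierls, R. (1936). On Ising's model of ferromagnetism. \emph{Proc.
Cambridge Philos. Soc.} 32, 477--481.

\bibitem[van Waaij and Kleijn(2021)]{Waaij21}
van Waaij, J. and Kleijn, B.~J.~K. (2021). Uncertainty quantification and
testing in a stochastic block model with two unequal communities.
arXiv:2105.08478.

\bibitem[Ye(2020)]{Ye20}
Ye, M. (2020). Exact recovery and sharp thresholds of Stochastic Ising
Block Model. arXiv:2004.05944.

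\bibitem[Zhang and Zhou(2016)]{Zhang16}
Zhang, A.~Y. and Zhou, H.~H. (2016). Minimax rates of community detection
in stochastic block models. \emph{Ann. Statist.} 44, 2252--2280.

\end{thebibliography}

\end{document}
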